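# Policy Gradient Converges in Imperfect-Information Games When Only One Side Has Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalogiannis and Farina (2025) proved that policy gradient reaches an approximate Nash equilibrium (NE) in the last iterate in two-player zero-sum extensive-form games (EFGs) with perfect recall. Their proof uses hidden convexity on both sides of the game. We show that one side is enough. Let any number of teammates, each with private information, face an adversary with perfect recall. We prove that regularized softmax REINFORCE, run independently with one trajectory per update, plays an $\epsilon$-NE in every episode after the first $\tilde O(\epsilon^{-5})$, with high probability. The bound is polynomial in the total number of infoset-action pairs. It improves to $\tilde O(\epsilon^{-4})$ for two players, where the earlier analysis needs order $\epsilon^{-37}$ trajectories for softmax policies. It also improves to $\tilde O(\epsilon^{-4})$ for every team game once $\epsilon$ is small enough. The method needs no forced exploration, projection or importance weights. It extends to two-player games in which one player has arbitrary imperfect recall.

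## 1 Introduction

Policy gradient is attractive in imperfect-information games because it asks little of a player: play an episode, observe the payoff, and adjust the policy. Kalogiannis and Farina (2025, Theorems 3.1–3.3) gave last-iterate guarantees for such methods in zero-sum EFGs between two players with perfect recall.

Many games fall outside that model. Partners in a card game share a payoff but hold different cards. An agent with limited memory forgets what it has seen. In both cases one side, viewed as a single decision maker, lacks perfect recall. This raises the question:

> *Does the last iterate of policy gradient still reach an equilibrium, with polynomially many samples, when only one side has perfect recall?* (♦)

Two obstacles stand in the way.

**A team has no convex reformulation.** The earlier proof rests on a two-sided Polyak-Łojasiewicz condition, under which all stationary points have the same value. A team can have several strict equilibria with different values, so no such condition holds.

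**Descent only finds some good iterate.** A nonconvex descent argument shows that most iterates are nearly stationary. At the final time, the players may nevertheless be travelling from one approximate equilibrium to another. Independent learners cannot simply stop at a good iterate, because none of them sees the others' gradients.

### 1.1 Contributions

The answer to (♦) is yes. Let $n$ be the team size, $N$ the total number of infoset-action pairs, and $H$ the largest number of player moves in an episode. We prove:

- last-iterate convergence in every adversarial team EFG, with $\tilde O(n^{1/2}H^{5/2}N^{13/2}\epsilon^{-5})$ trajectories and with $\epsilon^{-4}$ in place of $\epsilon^{-5}$ when $n=1$ (Theorem 3.1);
- the exponent $4$ for all team games, when $\epsilon$ is below a threshold that depends only on $N$ (Theorem 3.2);
- a polynomial guarantee when one of two players has arbitrary imperfect recall (Corollary 3.2).

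The case $n=1$ is the setting of Kalogiannis and Farina. There our result removes their truncation and exploration assumptions, their mini-batches, and their dependence on $2^{\mathrm{depth}}$ and on the smallest chance probability. Our regularizer differs from theirs, and we make no claim about their three update rules.

### 1.2 Overview of Techniques

**An exact Hessian.** We regularize with the log-barrier of the sequence form. The Hessian of a player's objective in its logits is then an explicit function of its gradient. In particular, the objective is strongly concave wherever its gradient is small.

**Anchors.** Each teammate is pulled towards a slowly moving reference point, its *anchor*. For fixed anchors, the gradient field has a unique zero that attracts nearby iterates. The iterates track this zero while the anchors descend a Moreau envelope.

**Freezing.** An anchor moves only when the pull on it exceeds a threshold. The threshold rises at a few random times fixed before play. Once a rise follows an epoch in which no anchor moved, no anchor moves again. No player has to detect this event.

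### 1.3 Comparison to Related Work

| | Games | Update | Guarantee | Trajectories |
|---|---|---|---|---|
| Kalogiannis and Farina (2025) | two-player EFG | projected policy gradient | last iterate | $\epsilon^{-26}$ (direct), $\epsilon^{-37}$ (softmax) |
| Fiegel et al. (2026) | two-player EFG | mirror descent, importance weights | last iterate, anytime | $\epsilon^{-4}$ |
| Kalogiannis et al. (2024) | adversarial team Markov game | nested policy gradient | best iterate | $\mathrm{poly}(1/\epsilon)$ |
| This paper | adversarial team EFG | softmax REINFORCE | last iterate | $\epsilon^{-5}$; $\epsilon^{-4}$ if $n=1$ or $\epsilon$ is small |

Table 1: Dependence on $\epsilon$, up to logarithms. The first row multiplies iterations by batch size.

Adversarial team games were introduced by von Stengel and Koller (1997). Anagnostides et al. (2023) compute their approximate equilibria in normal form. Kalogiannis et al. (2024) learn them in Markov games with an observed state, by selecting the best iterate. We know of no earlier polynomial last-iterate guarantee for independent policy gradient in adversarial team EFGs. For two players, we match the exponent of Fiegel et al. (2026) and do not improve it.

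Several of our tools are borrowed.

- The log-barrier was used for softmax policy gradient by Agarwal et al. (2021), and in sequence form by Fiegel et al. (2026). Both deduce near-optimality from a small regularized gradient, as does our Corollary 3.1(a). Mei et al. (2020) compute the softmax Hessian for a single decision.
- Anchoring is the proximal point method, used for min-max problems by Zhang et al. (2020), Yang et al. (2022) and Zhang et al. (2022). The last of these gives $O(\text{condition number}\cdot\epsilon^{-4})$ samples for nonconvex-strongly-concave problems, which suggests our exponent $5$. Perolat et al. (2021) use moving reference policies in games.
- Our random thresholds combine random stopping (Ghadimi and Lan, 2013) with dry friction (Adly and Attouch, 2020).
- Theorem 3.2 adapts the bound of Kurdyka (1998) on the length of gradient curves, in the "talweg" form of Bolte et al. (2010).

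## 2 Preliminaries

Norms are Euclidean or operator norms unless marked otherwise. The symbol $\tilde O$ hides powers of $\log(4N/(\epsilon\delta))$, where $\delta$ is the failure probability.

### 2.1 Adversarial Team Extensive-Form Games

**Definition 1.** An *adversarial team EFG* is a finite game tree with chance moves, an *adversary* $0$, and *teammates* $1,\dots,n$. Each leaf has a payoff $r\in[0,1]$, which the adversary maximizes and all teammates minimize. Each player has its own information sets (infosets) and recalls its own observations and actions.

Teammates randomize independently and need not share observations. Each teammate has at least one infoset. The adversary may have none, which gives a common-payoff game.

**Sequence form.** Let $\Sigma_i$ be the set of infoset-action pairs, or *sequences*, of player $i$. Put $N_i=|\Sigma_i|$ and $N=\sum_iN_i$, so that $n,H\le N$. Let $\mathrm{par}(s)$ be the player's last sequence before infoset $s$, or $\varnothing$ if there is none. A policy $\pi_i$ induces
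$$\mu_i(\varnothing)=1,\qquad \mu_i(s,a)=\mu_i(\mathrm{par}(s))\,\pi_i(a|s).$$
The expected payoff $V(\pi)$ is affine in each $\mu_i$ separately.

**Definition 2.** A profile $\pi$ is an *$\epsilon$-NE* if
$$\mathrm{Gap}(\pi):=\Big[\max_{\pi_0'}V(\pi_0',\pi_{-0})-V(\pi)\Big]+\sum_{i=1}^n\Big[V(\pi)-\min_{\pi_i'}V(\pi_i',\pi_{-i})\Big]\le\epsilon .$$

Let $v^\star=\min_{\pi_1,\dots,\pi_n}\max_{\pi_0}V$. Call $\kappa\in[0,1]$ *admissible* if
$$V(\pi)\le v^\star+\kappa+\mathrm{Gap}(\pi)\quad\text{for all }\pi .$$
The value $\kappa=1$ is always admissible. If $n=1$, then $\kappa=0$ is admissible, because $\min_{\pi_1'}V(\pi_0,\pi_1')\le v^\star$.

### 2.2 Policies and Gradient Estimation

Policies are softmax: $\pi(a|s)\propto e^{\theta(s,a)}$. We write $\theta=(x,y)$, where $x=(x_1,\dots,x_n)$ belongs to the team and $y$ to the adversary. All logits and anchors are *centered*, meaning that they sum to zero at each infoset. The gradient of any function of the policy is centered too.

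The *score* $S_i$ of an episode is the sum of $\nabla\log\pi_i(a|s)$ over the moves of player $i$. The REINFORCE estimator (Williams, 1992) is $rS_i$. It uses only the payoff and the player's own moves.

### 2.3 The Regularized Game

Let $w(s,a)\ge1$ count the player's sequences that equal or extend $(s,a)$. The barrier of player $i$ is
$$B_i=-\sum_{\sigma\in\Sigma_i}\log\mu_i(\sigma)=-\sum_{(s,a)\in\Sigma_i}w(s,a)\log\pi_i(a|s)\ \ge 0 .$$
Its gradient has entries $\pi_i(a|s)\sum_bw(s,b)-w(s,a)$, so it needs no samples. Its minimizer is $\pi_i(a|s)\propto w(s,a)$.

Fix $\epsilon\in(0,1)$ and $\tau=\epsilon/N$. For a payoff scale $\lambda\in[0,1]$ and anchors $z=(z_1,\dots,z_n)$, define
$$F_\lambda(x,y)=\lambda V+\tau\sum_{i\ge1}B_i(x_i)-\tau B_0(y),\qquad G(\theta)=\big(\nabla_xF_\lambda+2(x-z),\ -\nabla_yF_\lambda\big).$$

## 3 Main Results

We first describe one player's landscape, then the anchored game, and then the convergence theorems. All proofs are in the appendix.

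### 3.1 Gradient Domination and Exploration

**Lemma 3.1.** *Fix a player $i$ and an affine function $U$ of its sequence-form strategy $\mu$. View $J=U(\mu)-\tau B_i$ as a function of the player's logits. Let $g=\nabla J$, and let $A$ be the matrix with rows $\nabla\log\mu(\sigma)$, $\sigma\in\Sigma_i$. For every sequence-form strategy $\mu'$,*
$$U(\mu')-U(\mu)=\tau N_i-\sum_{\sigma\in\Sigma_i}(\tau-g_\sigma)\frac{\mu'(\sigma)}{\mu(\sigma)}.\tag{1}$$
*Moreover,*
$$\nabla^2J=-A^\top\mathrm{diag}(\tau-g_\sigma)\,A.\tag{2}$$

**Corollary 3.1.** *(a) If $\|g\|_\infty\le\tau$, then $U(\mu')-U(\mu)\le\tau N_i$ for all $\mu'$.*

*(b) If $\|g\|_\infty\le\tau/2$ and $U(\mu')-U(\mu)\ge-1$ for all $\mu'$, then $\mu(\sigma)\ge\tau/4$ for all $\sigma$.*

Part (a) involves no reach probability of chance or of the other players. Part (b) shows that the barrier itself provides exploration.

### 3.2 Local Attraction in the Anchored Game

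**Lemma 3.2.** *For every $(z,\lambda)$, the field $G$ has a unique zero $\theta^*=(x^*,y^*)$. If $e=\theta-\theta^*$ satisfies $\|e\|^2\le\tau/(128HN)$, then*
$$\langle G(\theta),e\rangle\ge\tfrac14\|e_x\|^2+\tfrac\tau4\|e\|^2 .$$

### 3.3 Convergence of Anchored Policy Gradient

All players start at the minimizers of their barriers, and the anchors start at $z=x$. Epoch $k=0,1,\dots$ consists of $L_k$ episodes. Each episode is played with the current policies, after which all players update simultaneously:
$$\begin{aligned}y&\leftarrow y+\eta_k\big(\lambda_k\,rS_0-\tau\nabla B_0(y)\big),\\ x_i&\leftarrow x_i-\eta_k\big(\lambda_k\,rS_i+\tau\nabla B_i(x_i)+2(x_i-z_i)\big).\end{aligned}\tag{Anchored-PG}$$
Let $\bar x_i$ be the mean of the logits that teammate $i$ played in the epoch. If $\|\bar x_i-z_i\|>d_k$, it moves $z_i$ a distance $\nu$ towards $\bar x_i$. This mean affects only the anchor; the policy played is always the current iterate.

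The schedule has three stages. First $\lambda_k$ grows from $0$ to $1$. Then the threshold $d_k$ rises at $O(\log(2/\delta))$ random times. Finally the stepsize decays. Appendix D.1 gives the values, which depend only on $n,N,H,\epsilon,\delta$ and a parameter $\kappa$. The teammates agree on the random times before play, and nothing is communicated afterwards.

#### 3.3.1 Adversarial Teams

**Theorem 3.1.** *Take any adversarial team EFG, any $\epsilon,\delta\in(0,1)$ and any admissible $\kappa$. Let $\pi^t$ be the profile that Anchored-PG plays in episode $t$. There is a deterministic*
$$T=\tilde O\Big(n^{1/2}H^{5/2}N^{13/2}\big(\epsilon^{-4}+\kappa\,\epsilon^{-5}\big)\Big)\tag{3}$$
*such that, with probability at least $1-\delta$, the profiles $\pi^t$ converge and $\mathrm{Gap}(\pi^t)\le\epsilon$ for all $t\ge T$.*

**Remark 1.** The tree may have exponentially many nodes in $n$, while $N$ is a sum over the players.

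#### 3.3.2 High Accuracy

**Theorem 3.2.** *For every $N$ there is $\epsilon_0(N)>0$ with the following property. Take any adversarial team EFG with $N$ sequences, any $\epsilon\le\epsilon_0(N)$ and any $\delta\in(0,1)$. Run Anchored-PG with $\kappa=\epsilon\log^2(4/\tau)$, admissible or not. Then the conclusion of Theorem 3.1 holds with*
$$T=\tilde O\big(n^{1/2}H^{5/2}N^{13/2}\epsilon^{-4}\big).$$

**Remark 2.** The threshold $\epsilon_0(N)$ is independent of payoffs and chance probabilities. It is not explicit and may be extremely small.

#### 3.3.3 Imperfect Recall

Consider a two-player zero-sum EFG in which the maximizer has perfect recall and the minimizer has arbitrary infosets. The minimizer may even visit an infoset twice in one episode. A behavioral NE need not exist (Wichardt, 2008). A standard substitute is the causal decision theory (CDT) equilibrium, which is first-order optimality at every infoset (Tewolde et al., 2024). With $s$ ranging over the minimizer's infosets, define
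$$\mathrm{Gap}_{\rm CDT}(\pi)=\max_{\pi_0'}V(\pi_0',\pi_1)-V(\pi)+\sum_s\max_{p}\big\langle\nabla_{\pi_1(\cdot|s)}V,\ \pi_1(\cdot|s)-p\big\rangle ,$$
where $p$ ranges over action distributions at $s$.

**Corollary 3.2.** *In every such game, Anchored-PG can be tuned so that, with probability at least $1-\delta$, $\mathrm{Gap}_{\rm CDT}(\pi^t)\le\epsilon$ for all $t\ge T=\tilde O(\mathrm{poly}(N,H)\,\epsilon^{-5})$.*

## 4 Discussion

### 4.1 The Remaining Recall Assumption

Finding an $\epsilon$-NE of a two-team zero-sum polymatrix game is PPAD-hard, even with two players per team and inverse-polynomial $\epsilon$ (Anagnostides et al., 2026; Bernasconi et al., 2026, Theorem 7.1). Such a game is an EFG of polynomial size in which four players each move once without observing anything. An analogue of Theorem 3.1 for two teams, with efficient updates, would therefore solve PPAD in randomized polynomial time. Barring that, perfect recall cannot be dropped on both sides.

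### 4.2 Conclusion

Last-iterate convergence of policy gradient needs hidden concavity on only one side of a zero-sum EFG. The equilibrium reached is stable against unilateral deviations. It need not be the best equilibrium for the team.

**Future directions.** As in Kalogiannis and Farina (2025), the target accuracy is fixed in advance, and we do not claim that our exponents are optimal for that problem. We leave open whether $\mathrm{poly}(N)\,\epsilon^{-4}$ trajectories suffice for this method at every accuracy, and whether the shared random schedule can be removed.

# Appendix

## A Gradient Domination

**Lemma A.1.** *The entries of $A$ lie in $[-1,1]$, and its rows have norm at most $\sqrt{2H}$. For centered $u$, $\|Au\|\ge\|u\|$.*

*Proof.* Row $\sigma$ is the sum of the vectors $\mathbf e_{s,a}-\pi(\cdot|s)$ over the at most $H$ pairs $(s,a)$ up to and including $\sigma$. These vectors have disjoint supports, entries in $[-1,1]$ and squared norm at most $2$.

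Next, $\log\mu(s,a)-\theta(s,a)$ does not depend on $a$. Hence $(Au)(s,\cdot)$ equals $u(s,\cdot)$ plus a constant vector, and these two are orthogonal. ∎

**Proof of Lemma 3.1.** Put $u_\sigma=\mu'(\sigma)/\mu(\sigma)$ and $u_\varnothing=1$. Differentiate in the logit direction $(u_\sigma)_{\sigma\in\Sigma_i}$. The derivative of $\log\pi(a|s)$ is
$$u_{s,a}-\sum_b\pi(b|s)u_{s,b}=u_{s,a}-\frac{\sum_b\mu'(s,b)}{\mu(\mathrm{par}(s))}=u_{s,a}-u_{\mathrm{par}(s)}.$$
By telescoping, the derivative of $\log\mu(\sigma)$ is $u_\sigma-1$. So the derivative of $\mu$ is $\mu'-\mu$, and
$$\langle g,u\rangle=U(\mu')-U(\mu)+\tau\sum_\sigma(u_\sigma-1).$$
This rearranges to (1).

Now let $\mu'$ come from logits $\theta'$, and put $h_\sigma(\theta')=\log(\mu'(\sigma)/\mu(\sigma))$. By (1),
$$J(\theta')-J(\theta)=\tau N_i+\sum_\sigma\big[\tau h_\sigma-(\tau-g_\sigma)e^{h_\sigma}\big],\tag{4}$$
where $g$ is the gradient at the fixed point $\theta$. Differentiating twice in $\theta'$ at $\theta'=\theta$ gives
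$$\nabla^2J=\sum_\sigma g_\sigma\nabla^2h_\sigma-\sum_\sigma(\tau-g_\sigma)\nabla h_\sigma\nabla h_\sigma^\top .$$
The matrix $\nabla^2h_{s,a}$ does not depend on $a$, and $\sum_ag_{s,a}=0$. So the first sum vanishes, which proves (2). ∎

**Proof of Corollary 3.1.** In (a), every term of the sum in (1) is nonnegative. In (b), choose a pure strategy with $\mu'(\sigma)=1$. Then (1) gives $\tau/(2\mu(\sigma))\le\tau N_i+1\le2$. ∎

## B Gradient Estimators and Smoothness

**Lemma B.1.** *Let $S$ be the joint score. Then $\mathbb E[rS]=\nabla V$, $\|rS\|\le\sqrt{2H}$ and $\|\nabla^2F_\lambda\|\le1$.*

*Proof.* The score is the gradient of the log-probability of the leaf, which gives the first claim. It is a sum of at most $H$ orthogonal vectors of squared norm at most $2$, which gives the second.

Let $C_s=\mathrm{diag}(\pi(\cdot|s))-\pi(\cdot|s)\pi(\cdot|s)^\top$. This is a covariance matrix, and $C_s\preceq I/2$ by Gershgorin's theorem. The Hessian of the log-probability of the leaf is $-W$, where $W$ is block diagonal with block $C_s$ at visited infosets and zero elsewhere. Thus
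$$\nabla^2V=\mathbb E[rSS^\top]-\mathbb E[rW].$$
Taking $r\equiv1$ shows $\mathbb E[SS^\top]=\mathbb E[W]\preceq I/2$. So both terms lie between $0$ and $I/2$, and $\|\nabla^2V\|\le1/2$.

The barriers contribute the diagonal blocks $\pm\tau\sum_bw(s,b)\,C_s$, each of norm at most $\tau N/2\le1/2$. ∎

## C Optimization Lemmata

### C.1 The Anchored Saddle Point

Define $\Phi_\lambda(x)=\max_yF_\lambda(x,y)$ and $P(z,\lambda)=\min_x\{\Phi_\lambda(x)+\|x-z\|^2\}$.

**Lemma C.1.** *The field $G$ has a unique zero $\theta^*(z,\lambda)$, which is smooth in $(z,\lambda)$. We have*
$$P=F_\lambda(\theta^*)+\|x^*-z\|^2,\qquad\nabla_zP=2(z-x^*),\qquad\partial_\lambda P=V(\theta^*),$$
$$\|\partial_zx^*\|\le2,\qquad\|\partial_z\theta^*\|\le2/\sqrt\tau,\qquad(\lambda+\tau)\|\partial_\lambda\theta^*\|\le6N/\sqrt\tau .$$

*Proof.* The barrier $B_0$ is coercive on centered logits, so $F_\lambda(x,\cdot)$ attains its maximum. At any stationary point, the right side of (4) is $\tau\sum_\sigma(1+h_\sigma-e^{h_\sigma})$, which is negative unless $h=0$. So the maximizer is the only stationary point.

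By (2) and Lemma A.1, the Hessian there is at most $-\tau I$ on centered vectors. By the implicit function theorem, the maximizer and $\Phi_\lambda$ are smooth in $(x,\lambda)$.

By Lemma B.1, $\Phi_\lambda(x)+\|x-z\|^2$ is a maximum of $1$-strongly convex functions of $x$. It therefore has a unique stationary point $x^*$, smooth in $(z,\lambda)$. This gives the unique zero of $G$ and the formula for $P$. The derivatives of $P$ follow because $\theta^*$ is stationary for $F_\lambda+\|x-z\|^2$.

The mixed second derivatives cancel in the quadratic form of $\nabla G$. So at every point,
$$\langle u,\nabla G\,u\rangle\ge\|u_x\|^2-u_y^\top\nabla^2_{yy}F_\lambda\,u_y.\tag{5}$$
At $\theta^*$, the right side is at least $|u|^2:=\|u_x\|^2+\tau\|u_y\|^2$. If $\nabla G(\theta^*)u=(b_x,b_y)$, Cauchy–Schwarz then gives
$$\max\{\|u_x\|,\sqrt\tau\|u\|\}\le|u|\le\|b_x\|+\|b_y\|/\sqrt\tau .$$

Differentiating $G(\theta^*)=0$ along $\dot z$ gives $b=(2\dot z,0)$, which proves the first two bounds. Differentiating in $\lambda$ gives $b=(-\nabla_xV,\nabla_yV)$. Here $\|\nabla V\|\le\sqrt{2H}$. Also $\lambda\nabla_yV=\tau\nabla B_0$ at $\theta^*$, and $\|\nabla B_0\|\le N\sqrt{2H}$ by Lemma A.1. Hence
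$$\sqrt\tau(\lambda+\tau)\|\partial_\lambda\theta^*\|\le\sqrt{2H}\,\big(2+(N+1)\sqrt\tau\big)\le4\sqrt{2HN}\le6N.\qquad∎$$

**Proof of Lemma 3.2.** Let $g(v)=\nabla_yF_\lambda(x^*,y^*+ve_y)$ for $v\in[0,1]$, so $g(0)=0$. While $\|g(v)\|_\infty\le\tau$, identity (2) and Lemma A.1 give
$$\|g'(v)\|_\infty\le2\tau N\sqrt{2H}\,\|e\|\le\tfrac\tau4\sqrt{\tau N}\le\tfrac\tau4 .$$
By continuity, $\|g(v)\|_\infty\le\tau/4$ on all of $[0,1]$. By Lemma B.1,
$$\|\nabla_yF_\lambda(\theta^*+ve)\|_\infty\le\tau/4+\|e_x\|.$$

At $\theta^*+ve$, put $q=\|Ae_y\|^2$. Lemma A.1 gives $\|e_y\|^2\le q\le2HN\|e\|^2\le\tau/64$. By (5) and (2),
$$\langle e,\nabla G\,e\rangle\ge\|e_x\|^2+\big(\tfrac{3\tau}4-\|e_x\|\big)q\ge\tfrac12\|e_x\|^2+\big(\tfrac{3\tau}4-\tfrac q2\big)q\ge\tfrac12\|e_x\|^2+\tfrac\tau2\|e_y\|^2 .$$
Integrate over $v$ and use $\tau\le1$. ∎

### C.2 One Epoch

**Lemma C.2.** *Fix $(z,\lambda)$, a radius $R$ with $R^2\le\tau/(128HN)$, and $\delta'\le1/2$. Let*
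$$\eta=\frac{10^{-7}\tau R^2}{H\log(2/\delta')},\qquad L=\Big\lceil\frac{32}{\eta\tau}\Big\rceil .$$
*Run $L$ updates from $\theta_0$, where $\|\theta_0-\theta^*\|\le R/2$. With probability at least $1-\delta'$,*
$$\max_{t\le L}\|\theta_t-\theta^*\|\le R,\qquad\|\theta_L-\theta^*\|\le R/4,\qquad\|\bar x-x^*\|\le\sqrt\tau R.\tag{6}$$

*Proof.* Write $e_t=\theta_t-\theta^*$ and $D_t=\|e_t\|^2$. By Lemma B.1, $e_{t+1}=e_t-\eta(G(\theta_t)+\zeta_t)$, where $\zeta_t$ has conditional mean zero and norm at most $2\sqrt{2H}$.

Let $t^\circ$ be the first $t\le L$ with $D_t>R^2$, or $L$ if there is none. For $t<t^\circ$ we have $\|G(\theta_t)\|\le3R\le1$. Lemma 3.2 then gives
$$D_{t+1}\le D_t-\tfrac\eta2\big(\|e_{t,x}\|^2+\tau D_t\big)-2\eta\langle\zeta_t,e_t\rangle+16H\eta^2 .$$

The martingale $\sum_{u<\min(t,t^\circ)}2\eta\langle\zeta_u,e_u\rangle$ has squared increments at most $32H\eta^2R^2$. Note that $\eta^2L\le33\eta/\tau$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta'$ its absolute value never exceeds
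$$\sqrt{64H\eta^2R^2L\log(2/\delta')}\le0.015R^2 .$$
Also $16H\eta^2L\le10^{-4}R^2$. On this event, for all $s\le t\le t^\circ$,
$$D_t+\frac\eta2\sum_{u=s}^{t-1}\big(\|e_{u,x}\|^2+\tau D_u\big)\le D_s+\frac{R^2}{32}.\tag{7}$$

Taking $s=0$ gives $D_t\le9R^2/32$. So $t^\circ=L$ and the first claim holds. Taking $s=0$ and $t=L$ gives
$$\frac1L\sum_{u<L}\big(\|e_{u,x}\|^2+\tau D_u\big)\le\frac{R^2}{\eta L}\le\frac{\tau R^2}{32}.$$
Jensen's inequality yields the third claim. The same bound shows that $D_s\le R^2/32$ for some $s<L$. Applying (7) from that $s$ yields $D_L\le R^2/16$. ∎

### C.3 A Potential for the Anchors

Put $C=\tau N\log(4/\tau)\ge\tau N$ and $\Psi(z,\lambda)=P(z,\lambda)-\lambda v^\star+2C$.

**Lemma C.3.** *(a) $\Psi\ge0$, and $\Psi/(\lambda+\tau)$ is nonincreasing in $\lambda$.*

*(b) If $\kappa$ is admissible and $\|x_i^*-z_i\|\le\tau/4$ for all $i\ge1$, then $\Psi\le\kappa+5C$.*

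*Proof.* Write $V^*=V(\theta^*)$. By Lemma C.1,
$$\Psi=\lambda(V^*-v^\star)+\tau\sum_{i\ge1}B_i(x_i^*)-\tau B_0(y^*)+\|x^*-z\|^2+2C.\tag{8}$$

(a) Apply Corollary 3.1 to the adversary, with $U=\lambda V$ and $g=0$. Its second part gives $\tau B_0(y^*)\le C$, so $\Psi\ge\lambda(V^*-v^\star)+C$. Its first part gives $\lambda(V^*-v^\star)\ge-\tau N$, because a best response to $x^*$ earns at least $v^\star$. Thus $\Psi\ge0$. Monotonicity follows from
$$(\lambda+\tau)\,\partial_\lambda\Psi=(\lambda+\tau)(V^*-v^\star)\le\Psi-C+\tau\le\Psi .$$

(b) We have $\|\nabla_{x_i}F_\lambda(\theta^*)\|=2\|x_i^*-z_i\|\le\tau/2$. So Corollary 3.1 also applies to every teammate, with $U=-\lambda V$. It gives $\lambda\,\mathrm{Gap}(\theta^*)\le\tau N\le C$ and $\tau\sum_{i\ge1}B_i(x_i^*)\le C$. Admissibility then gives $\lambda(V^*-v^\star)\le\kappa+C$. Finally $\|x^*-z\|^2\le n\tau^2/16\le C$. Substitute these bounds in (8). ∎

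## D Convergence Analysis

### D.1 Tuning

Set
$$m=\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad\rho=\frac\tau{12m},\qquad R=\frac1{12m}\sqrt{\frac\tau{HN}},\qquad\nu=\frac R{16}\sqrt{\frac\tau n},$$
$$\Delta=\kappa+5C,\qquad\alpha=\frac{\nu\rho}{2\Delta},\qquad K=\Big\lceil\frac2\alpha\Big\rceil .$$
These satisfy $R^2\le\tau/(128HN)$, $\nu\le\sqrt\tau R\le\rho$ and $\alpha\le\nu/(120N)$.

- **Payoff scale.** Let $\lambda_k=\min\{1,\tau((1+\alpha)^k-1)\}$. Let $K_0$ be the first $k$ with $\lambda_k=1$, and let $K_1=K_0+mK$.
- **Thresholds.** For $k<K_0$, let $d_k=2\rho$. Starting at epoch $K_0$ there are $m$ consecutive *phases*. Their lengths $\ell_1,\dots,\ell_m$ are independent and uniform on $\{1,\dots,K\}$. In phase $j$, let $d_k=2j\rho$. After phase $m$, let $d_k=\infty$.
- **Stepsizes.** Let $R_k=R\,2^{-\max\{k-K_1,0\}}$ and $\delta_k=\delta/(4(k+1)^2)$. Take $\eta_k$ and $L_k$ from Lemma C.2 with radius $R_k$ and failure probability $\delta_k$.

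### D.2 Tracking and Freezing

Let $z^k$ be the anchors during epoch $k$, and let $\theta^*_k=\theta^*(z^k,\lambda_k)$. Call epoch $k$ *good* if (6) holds for it with center $\theta_k^*$ and radius $R_k$. In a good epoch, $\|\bar x-x^*\|\le\rho$. Call an epoch *active* if some anchor moves at its end, and *quiet* otherwise.

**Lemma D.1.** *With probability at least $1-\delta/2$, all epochs are good.*

*Proof.* Since $\sum_k\delta_k\le\delta/2$, it suffices to check the initial condition of Lemma C.2 whenever the earlier epochs are good. Epoch $0$ starts exactly at $\theta_0^*$, because $\lambda_0=0$.

Let $k<K_1$. The anchors move by at most $\nu\sqrt n$, and $\log(\lambda+\tau)$ grows by at most $\alpha$. By Lemma C.1,
$$\|\theta^*_{k+1}-\theta^*_k\|\le\frac{2\nu\sqrt n+6N\alpha}{\sqrt\tau}\le\frac R8+\frac R8 .$$
A good epoch ends within $R/4$ of $\theta_k^*$, and hence within $R/2=R_{k+1}/2$ of $\theta^*_{k+1}$.

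For $k\ge K_1$ the center does not move, and $R_k/4=R_{k+1}/2$. ∎

**Lemma D.2.** *Let epoch $k$ be good, and put $a_k=\max_i\|\bar x_i-z_i^k\|$.*

*(a) If it is active, then $P(z^k,\lambda_k)-P(z^{k+1},\lambda_k)\ge\nu a_k/2\ge\nu\rho$.*

*(b) If it is quiet and $d_k=2j\rho$ with $j\le m$, then $\|x_i^*-z_i^k\|\le(2j+1)\rho\le\tau/4$ for all $i$.*

*Proof.* Let $u=z^{k+1}-z^k$. Using $x^*$ as a candidate in the minimum that defines $P(z^{k+1},\lambda_k)$ gives
$$P(z^k,\lambda_k)-P(z^{k+1},\lambda_k)\ge\sum_i\big(2\langle x_i^*-z_i^k,u_i\rangle-\|u_i\|^2\big).$$
A teammate that moves has $a:=\|\bar x_i-z_i^k\|>2\rho\ge2\nu$. Its term is at least $2\nu(a-\rho)-\nu^2\ge\nu a/2$. The teammate attaining $a_k$ moves, which proves (a). Part (b) is the triangle inequality. ∎

Both theorems reduce to the following deterministic property.

> **(∗)** In every run, any initial segment of good epochs contains at most $K/2$ active epochs of index at least $K_0$.

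**Lemma D.3.** *If (∗) holds, then the conclusion of Theorem 3.1 holds with $T$ as in (3).*

*Proof.* **Some phase ends quietly.** Let $E_j$ be the event that all epochs through phase $j$ are good and that each of phases $1,\dots,j$ ends with an active epoch.

Condition on the history before phase $j$, and consider the run in which that phase lasts $K$ epochs. This run is independent of $\ell_j$. It agrees with the actual run during the first $\ell_j$ epochs of the phase. By (∗), at most $K/2$ positions in its phase $j$ are active with all epochs good up to and including that position. The event $E_j$ requires $\ell_j$ to be one of these positions. Hence $\Pr(E_j)\le\Pr(E_{j-1})/2$, with $E_0$ the sure event, and $\Pr(E_m)\le\delta/2$.

By Lemma D.1, with probability at least $1-\delta$ all epochs are good and some phase $j$ ends with a quiet epoch. We work on this event.

**The anchors freeze.** In that quiet epoch, $\|x_i^*-z_i\|\le(2j+1)\rho$ for all $i$. The next epoch has the same center, so it has $\|\bar x_i-z_i\|\le(2j+2)\rho$. Every later threshold is at least $(2j+2)\rho$. By induction, all later epochs are quiet.

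The center is therefore a fixed point $\theta^\infty$ from epoch $K_1$ on. By Lemma D.2(b), $\|\nabla F_1(\theta^\infty)\|_\infty\le\tau/2$.

**All late iterates are equilibria.** Since $R_k\to0$, the iterates converge to $\theta^\infty$. Let $K_2=K_1+\lceil\frac12\log_2(1/\tau)\rceil$. For $k\ge K_2$ we have $R_k\le\sqrt\tau R\le\tau/2$. By (6) and Lemma B.1, every iterate in these epochs has $\|\nabla F_1\|_\infty\le\tau$. Summing Corollary 3.1(a) over the players gives $\mathrm{Gap}\le\tau N=\epsilon$.

**Counting episodes.** Let $T=\sum_{k<K_2}L_k$, which is deterministic. We have
$$K_1=\tilde O(K)=\tilde O\big((\kappa+\epsilon)\sqrt{nHN}/\tau^2\big),\qquad L_k=\tilde O(H^2N/\tau^3)\ \text{ for }k\le K_1.$$
The remaining logarithmically many epochs have $R_k\ge\sqrt\tau R$, and so have length $\tilde O(H^2N/\tau^4)$. Substituting $\tau=\epsilon/N$ gives (3). ∎

### D.3 Adversarial Teams

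**Proof of Theorem 3.1.** We verify (∗). Write $\Psi_k=\Psi(z^k,\lambda_k)$. We claim that $\Psi_k\le2\Delta$ as long as the earlier epochs are good.

Lemma C.3(b) gives $\Psi_0\le\Delta$. Lemma C.3(a) gives $\Psi_{k+1}\le(1+\alpha)\Psi(z^{k+1},\lambda_k)$. For $k<K_0$ there are two cases.

- If epoch $k$ is quiet, Lemmas D.2(b) and C.3(b) give $\Psi_{k+1}\le(1+\alpha)\Delta\le2\Delta$.
- If it is active, Lemma D.2(a) gives $\Psi_{k+1}\le(1+\alpha)(2\Delta-\nu\rho)=(1-\alpha^2)\,2\Delta$.

From epoch $K_0$ on, $\lambda_k=1$. Quiet epochs leave $\Psi$ unchanged, and good active epochs lower it by at least $\nu\rho$. Since $\Psi\ge0$, there are at most $2\Delta/(\nu\rho)=1/\alpha\le K/2$ such active epochs. Lemma D.3 completes the proof. ∎

### D.4 High Accuracy

We now verify (∗) by bounding the length of the anchors' path. Let $\beta=\log(4/\tau)+2$, and let $Z$ be the set of centered $z$ with $\|z\|_\infty\le N\beta$.

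**Lemma D.4.** *If epochs $0,\dots,k-1$ are good, then $z^k\in Z$.*

*Proof.* Since $z^k$ is centered, it suffices to show that each coordinate stays at least $-\beta$. Initially each is at least $-\log N\ge-\beta$, because $1\le w\le N$.

Fix a team coordinate $(s,a)$. The derivative
$$\partial_{s,a}V=\mathbb E\big[r\,\mathbf 1\{(s,a)\text{ is played}\}\big]-\pi(a|s)\,\mathbb E\big[r\,\mathbf 1\{s\text{ is visited}\}\big]$$
is a difference of two numbers in $[0,\pi(a|s)]$. Adding the barrier gradient gives
$$|\partial_{s,a}F_\lambda|\le2,\qquad\partial_{s,a}F_\lambda\le2\pi(a|s)-\tau .$$
Since $x^*-z=-\frac12\nabla_xF_\lambda(\theta^*)$, the first bound gives $\|x^*-z\|_\infty\le1$.

Suppose $z(s,a)\le-\beta+1$. Then $x^*(s,a)\le\log(\tau/4)$. Centered logits satisfy $\pi(a|s)\le e^{x(s,a)}$, so the second bound gives $(x^*-z)(s,a)\ge\tau/4>\rho$. In a good epoch, $(\bar x-z)(s,a)>0$, and the coordinate does not decrease.

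Otherwise $z(s,a)>-\beta+1$, and the coordinate decreases by at most $\nu\le1$. ∎

Let $f=P(\cdot,1)$. For $v\in f(Z)$, define
$$\varphi(v)=\min\{\|\nabla f(z)\|:z\in Z,\ f(z)=v\}.$$

A set or map is *definable* if a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ describes it. This structure is o-minimal (Wilkie, 1996). We use two standard consequences (van den Dries, 1998, Chapters 3, 6 and 7).

- **Choice.** Every definable family of nonempty sets has a definable selection.
- **Uniform monotonicity.** Consider a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^d$. There is an integer $c$ such that each map's domain splits into at most $c$ points and open intervals, with every coordinate $C^1$ and weakly monotone on each interval.

**Lemma D.5.** *There is a constant $c_N\ge1$, depending only on $N$, such that $\int_{f(Z)}dv/\varphi(v)\le c_N\beta$.*

*Proof.* For given $N$, there are finitely many choices of the players' sequence sets and parent maps, up to renaming. Fix one. Then $V$ is a polynomial in the $\mu_i$, affine in each. Treat its coefficients, $\tau$ and $\beta$ as parameters.

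The function $f$ is a min-max of an expression built from arithmetic, $\exp$ and $\log$, so it is definable jointly with the parameters. Restrict to the definable set of parameters for which $f$ is finite and $C^1$. By Lemma C.1, this set includes all our games.

By choice, there is a definable family of maps $v\mapsto z(v)\in Z$ with $f(z(v))=v$ and $\|\nabla f(z(v))\|=\varphi(v)$. On each of the at most $c$ intervals from uniform monotonicity,
$$1=\langle\nabla f(z(v)),z'(v)\rangle\le\varphi(v)\,\|z'(v)\|_1 .$$
Each of the at most $N$ coordinates is monotone there and varies by at most $2N\beta$. So the integral is at most $2cN^2\beta$. ∎

**Proof of Theorem 3.2.** Consider an active epoch $k\ge K_0$ in an initial segment of good epochs. By Lemma D.4, the segment from $z^k$ to $z^{k+1}$ lies in $Z$. By Lemma C.1, $\nabla f=2(z-x^*)$ is $6$-Lipschitz. Since $a_k>2\rho\ge2\nu$, every point of the segment satisfies
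$$\|\nabla f\|\le2(\sqrt n\,a_k+\rho)+6\nu\sqrt n\le6\sqrt n\,a_k .$$
On the segment, $f$ takes every value in $[f(z^{k+1}),f(z^k)]$. Lemma D.2(a) therefore gives
$$\int_{f(z^{k+1})}^{f(z^k)}\frac{dv}{\varphi(v)}\ge\frac{\nu a_k/2}{6\sqrt n\,a_k}=\frac\nu{12\sqrt n}.$$

These intervals have disjoint interiors, because $f(z^k)$ is nonincreasing. By Lemma D.5 and $\beta\le3\log(4/\tau)$, the number of such epochs is at most $36\sqrt n\,c_N\log(4/\tau)/\nu$.

On the other hand, $\kappa=\tau N\log^2(4/\tau)$ gives
$$\frac K2\ge\frac{2\kappa}{\nu\rho}\ge\frac{24N\log^2(4/\tau)}\nu .$$
So (∗) holds whenever $\epsilon\le\epsilon_0(N):=e^{-2c_N}$. Lemma D.3 does not use admissibility, and $\kappa=\tilde O(\epsilon)$ in (3) gives the stated bound. ∎

### D.5 Imperfect Recall

**Proof of Corollary 3.2.** Treat each infoset $s$ of the minimizer as a separate teammate, with $\mu(s,a)=\pi(a|s)$. Divide the payoffs by $H$, and replace $N$ by $\max\{N,H\}$; the proof of Theorem 3.1 uses $N$ only as an upper bound. Run Anchored-PG with accuracy $\epsilon/H$ and $\kappa=1$, for which $V-v^\star\le\kappa$ holds trivially.

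That proof uses the teammates' recall only through Lemma B.1 and Corollary 3.1. We check both.

*Lemma B.1.* With repeated visits, $\|S\|\le\sqrt2H$ and $W\preceq(H/2)I$. Since now $r\le1/H$, we still have $\|rS\|\le\sqrt{2H}$ and $\|\nabla^2V\|\le1/2$.

*Corollary 3.1.* At a given profile, apply it to the linear function
$$U(p)=-\lambda\langle\nabla_{\pi(\cdot|s)}V,\,p\rangle .$$
This function has the same logit gradient as $-\lambda V$ at that profile. The derivative $\partial V/\partial\pi(a|s)$ is the sum, over nodes in $s$, of the reach probability times the continuation value after $a$. The reach probabilities sum to at most $H$, so this derivative lies in $[0,1]$. Hence $U$ varies by at most $1$, and both parts of the corollary apply.

The proof of Theorem 3.1 thus gives $\|\nabla F_1\|_\infty\le\tau$ for all $t\ge T$, with probability at least $1-\delta$. By Corollary 3.1(a), $\mathrm{Gap}_{\rm CDT}\le\epsilon/H$ in the rescaled game. This is $\mathrm{Gap}_{\rm CDT}\le\epsilon$ in the original game. ∎
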